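\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cl}[1]{\mathcal{#1}}
\newcommand{\bb}[1]{\mathbb{#1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\T}{\mathsf{T}}

\begin{document}

\title{Finite Identification of the Discrete Parameters in Mixed-Integer Expectation-Maximization:\\ A Sharp Smoothness Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the expectation-maximization (EM) algorithm estimates discrete and continuous parameters together, the existing guarantee is that its limit points are stationary in the continuous variables. It leaves open whether the discrete estimate ever stops changing. With $N$ continuous parameters, we prove that the discrete estimate changes a bounded number of times for almost every prior on it, provided that the likelihood has $\max\{2,2N-2\}$ continuous derivatives. This order is optimal for every $N\geq3$. With one derivative fewer, the discrete iterates can spell out the binary expansion of a parameter of the prior. More generally, we find the sharp bound on the Hausdorff dimension of the exceptional prior log-odds. For analytic models with a unique continuous update, we also obtain convergence to a single point. Finally, we show that Kalman sparse Bayesian learning with missing outputs settles on one missing-data pattern, for almost every observation and for every prior and positive initialization.
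\end{abstract}

\section{Introduction}
The expectation-maximization (EM) algorithm~\cite{dlr} is a standard method for fitting models with latent variables, and it underlies sparse Bayesian learning (SBL)~\cite{wipf}. Wu~\cite{wu} showed that its limit points are stationary when all the parameters are continuous. Some problems also have discrete parameters. An example is state estimation for a linear system with sparse inputs, when one must decide which outputs are missing~\cite{state}. Joseph~\cite{joseph} extended Wu's theorem to this mixed-integer setting. Under boundedness, compactness, closedness, and continuity conditions, the iterates approach a set on which the likelihood is constant and its gradient in the continuous variables vanishes. This conclusion allows the discrete estimate to change forever, although that estimate is often the decision for which the algorithm is run.

Stronger conclusions are known for continuous parameters. Vaida~\cite{vaida} studied convergence and limiting cycles when the stationary points are isolated. The proximal interpretation of EM~\cite{chretien,tseng} and the Kurdyka--{\L}ojasiewicz inequality give convergence of the iterates for definable models~\cite{noll,empp}, and there are related results for Bregman proximal methods~\cite{chen}. In these arguments, the gain in the objective controls the displacement of the parameters whose convergence is proved. In mixed-integer EM, a jump of the discrete parameter can gain arbitrarily little.

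We make three contributions. First, we strengthen the theorem of~\cite{joseph} by bounding the number of changes of the discrete iterate, for almost every prior on it. We assume no identifiability, isolation of stationary points, or definability. The proof rests on a Sard-type theorem specific to EM. Second, we show that the smoothness required by this result is optimal. Third, we prove that the missing-data estimate of the algorithm in~\cite{state} is eventually constant for almost every observation.

\section{Statistical Model and Convergence Results}
Let $Y$ be the observation and $X$ the latent data. The parameter is $\theta=(\gamma,\alpha)\in\Theta\subseteq\bb{R}^N\times\bb{H}$, where $\bb{H}\subset\bb{R}^K$ is finite. We write $q_\theta=p(X|Y;\theta)$ for the posterior and set
\begin{equation*}
L(\theta)=\log p(Y;\theta),\quad Q(\theta';\theta)=\bb{E}_{q_\theta}\{\log p(Y,X;\theta')\}.
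\end{equation*}
Both are assumed finite. Let $\KL(\theta,\theta')=\bb{E}_{q_\theta}\{\log(q_\theta/q_{\theta'})\}$ denote the Kullback--Leibler divergence of the posteriors.

A \emph{weight} is a function $w:\bb{H}\to\bb{R}$, which plays the role of a log-prior on $\alpha$. The objective is $L_w(\theta)=L(\theta)+w(\alpha)$, and an \emph{EM sequence} is any sequence with $\theta^{(r+1)}\in\cl{G}_w(\theta^{(r)})$, where
\begin{equation}\label{eq:map}
\cl{G}_w(\theta)=\underset{\theta'\in\Theta}{\arg\max}\;\{Q(\theta';\theta)+w(\alpha')\}.
\end{equation}
The general theorem of~\cite{joseph} has $w=0$, and the algorithm of~\cite{state} takes $w$ from a Markov chain. Iteration $r$ is a \emph{switch} if $\alpha^{(r+1)}\neq\alpha^{(r)}$, and $\theta$ is a \emph{fixed point} if $\theta\in\cl{G}_w(\theta)$. A \emph{tie} for $w$ is a pair of fixed points $\theta,\theta'$ with $\alpha\neq\alpha'$ and $q_\theta=q_{\theta'}$.

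Our main result follows. In it, $\cl{H}^d$ is the $d$-dimensional Hausdorff measure.

\begin{theorem}\label{thm:main}
Consider an EM sequence, and assume the following conditions.
\begin{enumerate}
\item The iterates lie in a compact set $\cl{K}\subseteq\Theta$.
\item The functions $L$ and $Q$ are continuous.
\end{enumerate}
Then the following statements hold.
\begin{enumerate}[label=(\alph*)]
\item Every limit point is a fixed point, and $L_w$ is constant on the limit points. If $w$ has no tie in $\cl{K}$, the number of switches is at most a constant that is common to all EM sequences for $w$ in $\cl{K}$.

\item Let $k\geq2$ be an integer. Suppose that $\Theta$ is covered by the images of countably many continuous maps $\chi:\bb{R}^N\to\Theta$ such that
\begin{equation}\label{eq:smooth}
L\circ\chi\in C^k,\quad \KL(\chi(z),\chi(\tilde z))\leq C\|z-\tilde z\|^2,
\end{equation}
where $C$ may depend on $\chi$ and on a bounded set containing $z,\tilde z$. Then there is a set $\cl{E}\subset\bb{R}$, determined by the model and $Y$, with
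\begin{equation}\label{eq:dim}
\cl{H}^{2N/(k+2)}(\cl{E})=0,
\end{equation}
such that $w$ has no tie if $w(\alpha')-w(\alpha)\notin\cl{E}$ for all $\alpha\neq\alpha'$. In particular, if $k\geq2N-2$, the number of switches is bounded for almost every $w$. It is also bounded for $w(\alpha)=c^\T\alpha$ with almost every $c\in\bb{R}^K$.

\item Suppose that $\cl{K}$ is subanalytic, and that the model extends to $U\times\bb{H}\supseteq\cl{K}$, with $U$ open and $L,Q$ real analytic in the continuous variables. Then the weights with a tie in $\cl{K}$ lie in finitely many hyperplanes. For every $w$, the posteriors $q_{\theta^{(r)}}$ converge in total variation at rate $O(r^{-\beta})$ for some $\beta>0$. If $w$ has no tie in $\cl{K}$, and each $\cl{G}_w(\theta)$, $\theta\in\cl{K}$, has at most one point with any given $\alpha$, then $\theta^{(r)}$ converges to a single point.
\end{enumerate}
\end{theorem}
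\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Conditions 1 and 2 follow from the second and fourth conditions of~\cite[Theorem 1]{joseph}, together with the continuity of $L$ used in its proof. The other two conditions of that theorem are not needed. If a fixed point has $\gamma$ in the interior of its domain, and $L$ and $Q(\cdot\,;\theta)$ are differentiable there, then $\nabla_\gamma L=0$. Part (a) thus recovers the conclusion of~\cite{joseph}. The interior assumption is necessary, as Section~\ref{sec:sbl} shows. Ties are exactly the obstruction to finite switching, since alternating between the two points of a tie is itself an EM sequence.

Part (b) is the central statement. Its hypothesis holds if $\Theta=\bb{G}\times\bb{H}$ with $\bb{G}$ open, $L\in C^k$, and $\nabla^2_{\gamma'}Q(\theta';\theta)$ jointly continuous. To see this, let the maps $\chi$ parametrize balls. Using many maps also allows boundary faces. If $k\geq2N-2$, an arbitrarily small random term $c^\T\alpha$, with $c$ drawn once from a density, prevents endless switching with probability one. This term changes neither $\nabla_\gamma L$ nor the cost of a Viterbi M-step. Part (c) uses the value-function method of Bolte and Pauwels~\cite{bp} and is related to~\cite{noll}. It requires no information matrix to be nonsingular.

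Applying Sard's theorem~\cite{sard} to $L(\gamma,\alpha)-L(\gamma',\alpha')$ would require $k\geq2N$. The equality of the posteriors in a tie saves two derivatives. The next theorem shows that no more can be saved, even if the initialization is fixed and each M-step has a unique solution.

\begin{theorem}\label{thm:sharp}
Let $N\geq1$, $k\geq2$, and $0<d\leq1$, with $d<2N/(k+2)$. There is a model on $\bb{R}^N\times\{-1,1\}$ that has compact level sets and satisfies Condition 2 and \eqref{eq:smooth}, together with a point $\theta^{(0)}$ and a set $\cl{C}\subset\bb{R}$ of Hausdorff dimension $d$, with the following property. For each $c\in\cl{C}$ and $w(\alpha)=c\alpha$, the EM sequence from $\theta^{(0)}$ is unique and strictly increases $L_w$, it switches infinitely often, and $\gamma^{(r)}$ does not converge.

If $k<2N-2$, we can take $d=1$. Then $\cl{C}$ consists of all non-dyadic numbers in $(0,1)$, and $(1+\alpha^{(r)})/2$ is the $r$th binary digit of $c$ for every $r\geq1$.
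\end{theorem}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

These models satisfy all four conditions of~\cite[Theorem 1]{joseph}. The sharpness concerns the smoothness of $L$ in \eqref{eq:smooth}. For the function $Q$ of the example, we claim only continuous differentiability.

When the weight is prescribed, as in maximum likelihood estimation, the randomness of the observation can be used instead.

\begin{proposition}\label{prop:data}
Let $Y$ range over $\bb{R}^m$. Suppose that \eqref{eq:smooth} holds for every $Y$ with the same maps $\chi$, and that $L(\chi(z))$ is $C^{2N}$ in $(Y,z)$. Suppose also that $\nabla_YL(\theta)\neq\nabla_YL(\theta')$ whenever $q_\theta=q_{\theta'}$ and $\alpha\neq\alpha'$. Then any given weight, including $w=0$, has no tie for almost every $Y$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For example, the last hypothesis holds if $Y$ is $A_1X+A_2\alpha$ plus independent $\cl{N}(0,\sigma^2I)$ noise, with $A_2$ injective. In that case $\sigma^2\nabla_YL=A_1\bb{E}_{q_\theta}\{X\}+A_2\alpha-Y$.

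\section{Analysis of Kalman SBL with Missing Outputs}\label{sec:sbl}
We now turn to the algorithm of~\cite{state}, in the form studied in~\cite{joseph}. For $t=1,\ldots,K$, the system is
\begin{equation}
x_t=Dx_{t-1}+u_t,\qquad y_t=\alpha_tAx_t+n_t,
\end{equation}
where $x_0=0$, $A\in\bb{R}^{m\times N}$, and $\alpha\in\{0,1\}^K$ is the missing-data pattern. The inputs $u_t\sim\cl{N}(0,\Gamma)$, with $\Gamma=\diag\{\gamma\}$, and the noise terms $n_t\sim\cl{N}(0,\sigma^2I)$ are independent. The states and the inputs determine each other, so we use the stacked input vector $u$ as the latent variable.

Let $y$ be the stacked output, and let $B$ be the block lower triangular matrix with blocks $AD^{t-j}$, $t\geq j$. Write $B_t$ for its $t$th block row and $S_\alpha=\diag\{\alpha\}\otimes I$. Then $L$ is the logarithm of the zero-mean Gaussian density at $y$ with covariance
\begin{equation}\label{eq:cov}
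\sigma^2I+S_\alpha B(I\otimes\Gamma)B^\T S_\alpha.
\end{equation}
Its value at $\gamma=0$ does not depend on $\alpha$ and is denoted by $L_0$. One iteration maps $\theta$ to $\theta^+$, where
\begin{align}
\gamma_i^+&=\frac1K\sum_t\bb{E}_{q_\theta}\{u_{ti}^2\},\label{eq:gup}\\
\alpha^+&\in\underset{\alpha'}{\arg\max}\;\Big\{w(\alpha')+\sum_t\frac{\alpha'_t\xi_t}{2\sigma^2}\Big\},\label{eq:aup}
\end{align}
and $\xi_t=\bb{E}_{q_\theta}\{2y_t^\T B_tu-\|B_tu\|^2\}$.

Here $Q$ is singular where some $\gamma_i$ vanishes, and sparse solutions lie on this boundary. Theorem~\ref{thm:main} therefore does not apply directly. We instead estimate the gain of a switch explicitly, which needs no compactness and no restriction on the weight.

\begin{theorem}\label{thm:sbl}
Suppose that $\sigma^2>0$, that $a=\min_i\|Ae_i\|^2>0$, and that $\gamma^{(0)}$ has positive entries. Then the iterates of \eqref{eq:gup} and \eqref{eq:aup} satisfy $\gamma_i^{(r)}\partial_{\gamma_i}L(\theta^{(r)})\to0$ for all $i$, and the following statements hold.
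\begin{enumerate}[label=(\alph*)]
\item For $y$ outside a Lebesgue null set that depends only on $A,D,\sigma$, and $K$, the pattern $\alpha^{(r)}$ is eventually constant for every $w$. The same holds for every $y$ if $w$ has at most one nonzero maximizer.
\item If $y\neq0$ and $L_w(\theta^{(0)})\geq L_0+\max w+\delta\|y\|^2/(2\sigma^2)$ for some $\delta>0$, the total number of switches is at most
\begin{equation*}
\frac{20\,\|B\|^4\,\|y\|^2}{\delta^2a^2\sigma^2}.
\end{equation*}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sbl}.
\end{proof}

A Markov prior with a uniform initial state and both staying probabilities in $(1/2,1)$ is maximized only by constant patterns. For such bursty priors, part (a) covers every $y$. For a stable $D$, we have $\|B\|\leq\sum_{j\geq0}\|AD^j\|<\infty$. At fixed $\delta$ and output power, the bound in (b) is then linear in $K$, although there are $2^K$ patterns.

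The factor $\gamma_i^{(r)}$ in the stationarity statement cannot be dropped, so the conclusion $\nabla_\gamma L=0$ of~\cite[Theorem 2]{joseph} needs this correction on the boundary. Take $N=m=K=A=1$, $y=0$, $\alpha^{(0)}=1$, and $w(1)-w(0)>\gamma^{(0)}/(2\sigma^2)$. Then $\alpha^{(r)}=1$ and $1/\gamma^{(r)}=1/\gamma^{(0)}+r/\sigma^2$, while $\partial_\gamma L\to-1/(2\sigma^2)$.

\section{Conclusion}
We showed that mixed-integer EM fixes its discrete parameters after finitely many iterations for almost every prior, and we found the optimal order of smoothness for this property when $N\geq3$. For Kalman SBL, the property holds for every prior and almost every observation. We have not proved that the SBL variances converge to a single point. We also leave open whether an analytic model with an exceptional weight can switch forever on a compact set while its objective strictly increases.

\appendices
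\section{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:data}}\label{app:main}
We use four lemmas. The first is the proximal form of EM~\cite{chretien}. In all the appendices, $C$ denotes a positive constant that may change from line to line.

\begin{lemma}\label{lem:prox}
The set $\cl{G}_w(\theta)$ consists of the maximizers of $L_w(\cdot)-\KL(\theta,\cdot)$, and it depends on $\theta$ only through $q_\theta$. Each $\theta^+\in\cl{G}_w(\theta)$ satisfies $L_w(\theta^+)-L_w(\theta)\geq\KL(\theta,\theta^+)$. Under Condition 2, $\KL$ is continuous and $\cl{G}_w$ has a closed graph.
\end{lemma}
\begin{proof}
All the claims follow from the identity
\begin{equation}\label{eq:split}
L(\theta')-L(\theta)=Q(\theta';\theta)-Q(\theta;\theta)+\KL(\theta,\theta'),
\end{equation}
which comes from $\log p(Y,X;\theta')=L(\theta')+\log q_{\theta'}$.
\end{proof}

\begin{lemma}[Yomdin~\cite{yomdin,yc}]\label{lem:yomdin}
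There is a constant $b=b(N,k)$ with the following property. For any polynomial $P$ of degree at most $k$ and any $\nu>0$, the set $\{P(z):z\in[0,1]^N,\ \|\nabla P(z)\|\leq\nu\}$ is covered by $b$ intervals of length $\nu$.
\end{lemma}

\begin{lemma}\label{lem:cube}
Let $f\in C^k(\bb{R}^N)$ and let $V$ be a compact cube. There is a function $\epsilon(\delta)\to0$, as $\delta\to0$, such that the critical values of $f$ on any subcube of $V$ of side $\delta$ are covered by $b$ intervals of length $\epsilon(\delta)\delta^k$.
\end{lemma}
\begin{proof}
Rescale the subcube to $[0,1]^N$. The rescaled function differs from its Taylor polynomial of degree $k$ by $o(\delta^k)$ in the $C^1$ norm, uniformly over the subcubes. At a critical point of $f$, the gradient of this polynomial is therefore $o(\delta^k)$. Apply Lemma~\ref{lem:yomdin} and enlarge the intervals by the Taylor error.
\end{proof}

\begin{lemma}[{\cite[Theorem 3.1]{bdl}}]\label{lem:loj}
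Let $M$ be continuous and subanalytic near $z_*$. There is $\eta\in(1/2,1)$ such that $|M(z)-M(z_*)|^\eta\leq C\|v\|$ for all $z$ near $z_*$ and all limiting subgradients $v$ of $M$ at $z$.
\end{lemma}
The cited theorem treats critical points $z_*$. Near any other point, the subgradients are bounded away from zero, so the inequality is immediate.

\subsection*{Proof of Theorem~\ref{thm:main}(a)}
Consider pairs $\theta_j,\theta_j^+\in\cl{K}$ with $\theta_j^+\in\cl{G}_w(\theta_j)$ whose gains $L_w(\theta_j^+)-L_w(\theta_j)$ tend to zero. Let $(\theta,\theta')$ be a limit point of these pairs. By Lemma~\ref{lem:prox},
\begin{equation*}
\theta'\in\cl{G}_w(\theta),\quad L_w(\theta')=L_w(\theta),\quad\KL(\theta,\theta')=0.
\end{equation*}
Hence $\theta$ also maximizes $L_w(\cdot)-\KL(\theta,\cdot)$. Moreover $q_\theta=q_{\theta'}$, so $\cl{G}_w(\theta')=\cl{G}_w(\theta)$. Both points are thus fixed points.

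The sequence $L_w(\theta^{(r)})$ is nondecreasing and bounded, so it converges. The observation above, applied to consecutive iterates, proves the first claim. If $w$ has no tie in $\cl{K}$, the same observation shows that all switching steps within $\cl{K}$ gain at least some $\epsilon>0$, because $\bb{H}$ is finite. There are then at most $(\max_{\cl{K}}L_w-\min_{\cl{K}}L_w)/\epsilon$ switches.

\subsection*{Proof of Theorem~\ref{thm:main}(b)}
Let $\cl{E}$ be the set of differences $L(\theta)-L(\theta')$ over all ties $(\theta,\theta')$ of all weights. A tie for $w$ has $L_w(\theta)=L_w(\theta')$, so $w(\alpha')-w(\alpha)\in\cl{E}$. Once \eqref{eq:dim} is proved, $\cl{E}$ is Lebesgue null for $k\geq2N-2$. The claims about almost every $w$ and $c$ then follow, since $w(\alpha')-w(\alpha)$ and $c^\T(\alpha'-\alpha)$ are nonzero linear forms.

Fix two of the maps, $\chi_1$ and $\chi_2$, and a cube $V=[-n,n]^N$. Put $f_i=L\circ\chi_i$ and $d=2N/(k+2)$. Let $T$ be the set of $z=(z_1,z_2)\in V^2$ for which $(\chi_1(z_1),\chi_2(z_2))$ is a tie for some weight, and let $e(z)=f_1(z_1)-f_2(z_2)$. By countable subadditivity, it suffices to show that $\cl{H}^d(e(T))=0$.

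The discrete parameter is constant on the image of $\chi_i$. For $z\in T$, the weight therefore cancels from the fixed-point inequality, which gives
\begin{equation}\label{eq:touch}
f_i(s)-f_i(z_i)\leq\KL(\chi_i(z_i),\chi_i(s)),\quad s\in\bb{R}^N.
\end{equation}
By \eqref{eq:smooth}, it follows that $\nabla f_i(z_i)=0$. Next, for $z,\tilde z\in T$, the divergence $\KL(\chi_i(z_i),\chi_i(\tilde z_i))$ is the same for $i=1$ and $i=2$, because tied points have equal posteriors. We may bound it using either map. Applying \eqref{eq:touch} at both $z$ and $\tilde z$, we obtain the key inequality
\begin{equation}\label{eq:key}
|e(z)-e(\tilde z)|\leq C\min_{i=1,2}\|z_i-\tilde z_i\|^2.
\end{equation}

Divide $V$ into cubes of side $\delta$, and divide $\bb{R}$ into intervals $I$ of length $\delta^2$. Let $n_i(I)$ be the number of cubes that contain $z_i$ for some $z\in T$ with $e(z)\in I$. By \eqref{eq:key}, each cube is counted for a bounded number of intervals. Hence
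\begin{equation}\label{eq:count}
\sum_In_i(I)\leq C\delta^{-N},\qquad i=1,2.
\end{equation}

There are two ways to cover $e(T)\cap I$. One is to use $I$ itself. The other, from Lemma~\ref{lem:cube}, uses $b^2n_1(I)n_2(I)$ intervals of length $2\epsilon\delta^k$, where $\epsilon=\epsilon(\delta)$ serves both $f_1$ and $f_2$. We choose the cover with the smaller sum of $d$th powers of the lengths. That sum is at most the geometric mean of the two sums, namely
\begin{equation*}
b(2\epsilon)^{d/2}\delta^{d(k+2)/2}\sqrt{n_1(I)n_2(I)}.
\end{equation*}
Since $d(k+2)/2=N$, the Cauchy--Schwarz inequality and \eqref{eq:count} bound the total over $I$ by $C\epsilon(\delta)^{d/2}$. Letting $\delta\to0$ proves \eqref{eq:dim}.

\subsection*{Proof of Theorem~\ref{thm:main}(c)}
By \eqref{eq:split}, $\KL$ is analytic. It is also nonnegative and vanishes on the diagonal. Thus $\KL(\theta,\theta')\leq C\|\gamma-\gamma'\|^2$ on the slice $\cl{K}_\alpha$ of $\cl{K}$ with a given $\alpha$. Define
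\begin{equation*}
F_\alpha=\Big\{\theta\in\cl{K}_\alpha:\max_{\theta'\in\cl{K}_\alpha}[L(\theta')-\KL(\theta,\theta')]=L(\theta)\Big\}.
\end{equation*}
This set contains the fixed points in $\cl{K}_\alpha$ for every weight. It is compact and subanalytic, so it has finitely many components, each connected by rectifiable arcs~\cite{bm}. On $F_\alpha$ we have $|L(\theta)-L(\theta')|\leq C\|\gamma-\gamma'\|^2$, so $L$ is constant along such arcs. Therefore $L(F_\alpha)$ is finite. A tie in $\cl{K}$ forces some $w(\alpha')-w(\alpha)$ into the finite set $L(F_\alpha)-L(F_{\alpha'})$, which proves the first claim.

Next, define on $U\times\bb{H}$ the continuous subanalytic function
\begin{equation*}
M(\theta)=\max_{\theta'\in\cl{K}}\,[L_w(\theta')-\KL(\theta,\theta')].
\end{equation*}
Let $\kappa_r=\KL(\theta^{(r)},\theta^{(r+1)})$. Then
\begin{equation}\label{eq:Mgain}
M(\theta^{(r+1)})\geq L_w(\theta^{(r+1)})=M(\theta^{(r)})+\kappa_r.
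\end{equation}
So $M(\theta^{(r)})$ increases to a limit $M_*$, which is the value of $M$ at every limit point. Put $\Delta_r=M_*-M(\theta^{(r)})$.

The smooth function $L_w(\theta^{(r+1)})-\KL(\cdot,\theta^{(r+1)})$ touches $M$ from below at $\theta^{(r)}$. Its gradient $v_r$ at that point is therefore a subgradient of $M$. The first two derivatives of $\KL$ are bounded near $\cl{K}^2$. For a sufficiently large constant $\Lambda$, Taylor's formula at $\gamma^{(r)}+v_r/\Lambda$ and the inequality $\KL\geq0$ give $0\leq\kappa_r-\|v_r\|^2/(2\Lambda)$. Cover the limit set by finitely many of the neighborhoods in Lemma~\ref{lem:loj}. We obtain $\Delta_r^\eta\leq C\sqrt{\kappa_r}$ for some $\eta\in(1/2,1)$ and all large $r$.

If some $\Delta_r$ is zero, the posterior is constant from then on by \eqref{eq:Mgain}. Otherwise, \eqref{eq:Mgain} gives $\Delta_r-\Delta_{r+1}\geq\Delta_r^{2\eta}/C$. Hence $\Delta_r^{1-2\eta}$ grows at least linearly, and $\Delta_r=O(r^{-1/(2\eta-1)})$. Also,
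\begin{equation*}
\sqrt{\kappa_r}\leq C\,\frac{\Delta_r-\Delta_{r+1}}{\Delta_r^\eta}\leq\frac{C}{1-\eta}\big(\Delta_r^{1-\eta}-\Delta_{r+1}^{1-\eta}\big).
\end{equation*}
Summation and Pinsker's inequality show that the posteriors converge in total variation, with $\beta=(1-\eta)/(2\eta-1)$.

Pinsker's inequality also shows that $\theta\mapsto q_\theta$ is continuous in total variation. All limit points thus have the same posterior, and by part (a) they belong to one set $\cl{G}_w(\theta)$. Without ties, they also have the same $\alpha$. Under the uniqueness assumption they coincide.\hfill$\square$

\subsection*{Proof of Proposition~\ref{prop:data}}
Fix $\chi_1,\chi_2$ with different discrete parameters, and let $F(Y,z)=L_w(\chi_1(z_1))-L_w(\chi_2(z_2))$. The set $\{F=0,\ \nabla_YF\neq0\}$ is a $C^{2N}$ manifold of dimension $m+2N-1$. It contains every $(Y,z)$ that represents a tie. At such a point $\nabla_zF=0$ by \eqref{eq:touch}, so the tangent space projects into the hyperplane of $\bb{R}^m$ orthogonal to $\nabla_YF$. Hence $Y$ is a critical value of the projection of the manifold to $\bb{R}^m$. These values form a null set by Sard's theorem~\cite{sard}, as the order of smoothness exceeds the difference of the dimensions. A countable union over $\chi_1,\chi_2$ completes the proof.\hfill$\square$

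\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
We first arrange likelihood values and posterior means on a binary tree, so that EM performs a binary search for $c$. We then embed the tree in $\bb{R}^N$ and extend these data smoothly. The extension step follows the method of Whitney's example~\cite{whitney}.

Set $\lambda=2^{-1/d}\leq1/2$ and $\mu=\sqrt\lambda$. Let $\cl{C}$ be the set of sums $c=\sum_{i\geq1}c_i\lambda^i$, where $c_1=1$ and the signs $c_i=\pm1$ are not eventually constant. Up to a countable set, $\cl{C}$ is self-similar of dimension $d$. For $d=1$, it is the set of non-dyadic numbers in $(0,1)$, and the $r$th binary digit of $c$ is $(1+c_{r+1})/2$.

Let $W$ be the set of finite or infinite words $s$ over $\{-1,1\}$, including the empty word. We write $|s|$ for the length and put $s_i=0$ for $i>|s|$. Then $W$ is compact in the product topology, and its finite words are isolated. Let $s\alpha$ be $s$ followed by $\alpha$, with $s\alpha=s$ if $s$ is infinite. Let $P_1$ and $P_{-1}$ be the even and the odd positive integers, respectively. With $e_0,\ldots,e_3$ the standard basis of $\bb{R}^4$, define
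\begin{align*}
g(s)&=\sum_{i\geq1}s_i\mu^ie_{i\bmod4},\\
x_\alpha(s)&=\big(30\mu^{|s|+1},\,6g(s\alpha)\big)\in\bb{R}^5,\\
\ell_\alpha(s)&=-2\alpha\sum_{i\in P_\alpha}s_i\lambda^i-450(\mu^{-1}-1)\lambda^{|s|+1}.
\end{align*}
These functions are continuous on $W$.

\begin{lemma}\label{lem:tree}
Let $c\in\cl{C}$, $n\geq1$, $\omega=c_1\cdots c_n$, and $x_\circ=(30\mu^n,6g(\omega))$. Then
\begin{equation*}
\ell_\alpha(s)+c\alpha-\tfrac12\|x_\alpha(s)-x_\circ\|^2
\end{equation*}
has the unique maximizer $(s,\alpha)=(\omega,c_{n+1})$.
\end{lemma}
\begin{proof}
The quantity $c\alpha-2\alpha\sum_{i\in P_\alpha}c_i\lambda^i$ does not depend on $\alpha$. After completing the square in $\mu^{|s|}$, the objective equals a constant plus
\begin{multline*}
S(s,\alpha)=2\alpha\sum_{i\in P_\alpha}(c_i-s_i)\lambda^i\\
-18\|g(s\alpha)-g(\omega)\|^2-450\mu\big(\mu^{|s|}-\mu^n\big)^2.
\end{multline*}
If $s_j=c_j$ for all $j<i$, the first term has absolute value at most $8\lambda^i$. In particular, $S(\omega,\pm1)\geq-26\lambda^{n+1}$. Any $s\neq\omega$ falls into one of two cases.

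In the first case, $s$ first differs from $\omega$ at an index $i\leq n$ with $s_i=-\omega_i$. Coordinate $i\bmod4$ and the bound $\mu^4\leq1/4$ give
\begin{equation*}
\|g(s\alpha)-g(\omega)\|\geq2\mu^i\Big(1-\sum_{j\geq1}\mu^{4j}\Big)\geq\tfrac43\mu^i.
\end{equation*}
Thus $S(s,\alpha)\leq(8-32)\lambda^i\leq-48\lambda^{n+1}$.

In the second case, one of $s,\omega$ is a proper prefix of the other. With $h=\min\{|s|,n\}$ and $\mu\leq2^{-1/2}$, we get
\begin{equation*}
S(s,\alpha)\leq\big(8-450(1-\mu)^2/\mu\big)\lambda^{h+1}\leq-46\lambda^{n+1}.
\end{equation*}

So every maximizer has $s=\omega$. Finally, $S(\omega,1)-S(\omega,-1)=2\sum_{i>n}c_i\lambda^i$. This is nonzero and has the sign of $c_{n+1}$, because $\lambda\leq1/2$ and the signs are not eventually constant.
\end{proof}

Since $d(k+2)/2<N$, we can choose real numbers $\kappa>k$, $p\in(2,\kappa]$, and $\tau$ with
\begin{equation}\label{eq:room}
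d(\kappa+p)/2<\tau<N.
\end{equation}

\begin{lemma}\label{lem:embed}
For each $\alpha$, there is a bounded injection $z_\alpha:W\to\bb{R}^N$ such that, for all $s,s'\in W$,
\begin{align*}
|\ell_\alpha(s)-\ell_\alpha(s')|&\leq C\|z_\alpha(s)-z_\alpha(s')\|^\kappa,\\
\|x_\alpha(s)-x_\alpha(s')\|&\leq C\|z_\alpha(s)-z_\alpha(s')\|^{p/2}.
\end{align*}
\end{lemma}
\begin{proof}
For $n\geq0$, let the $n$th \emph{label} of $s$ consist of $\min\{|s|,\lfloor\kappa n\rfloor\}$, the entries $s_i$ with $i\leq pn$, and the entries $s_i$ with $i\in P_\alpha$ and $i\leq\kappa n$. The labels define nested partitions of $W$ that separate points, and the zeroth partition is trivial. There are at most $C(n+1)2^{(\kappa+p)n/2}$ labels at level $n$. Two words with the same $n$th label satisfy
\begin{equation}\label{eq:label}
\begin{aligned}
|\ell_\alpha(s)-\ell_\alpha(s')|&\leq C\lambda^{\kappa n},\\
\|x_\alpha(s)-x_\alpha(s')\|&\leq C\lambda^{pn/2}.
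\end{aligned}
\end{equation}

Order the classes of each partition consistently with the order of their parents. Let $R_n(s)$ be the rank of the class of $s$ at level $n$, and put $h(s)=\sum_n\lambda^{\tau n}R_n(s)$. This function is bounded by \eqref{eq:room}. For two given words, all nonzero rank differences have the same sign. Hence $|h(s)-h(s')|\geq\lambda^{\tau n}$ if their $n$th labels differ. Rescale $h$ so that it takes values in $[0,1)$.

Expand $t\in[0,1)$ in base $2^N$, and identify its digits with vectors $b_j\in\{0,1\}^N$. Let $G(t)=\sum_jb_j\nu^j$, where $\nu=2^{-N/\tau}<1/2$. If $t,t'$ first differ in digit $j$, then
\begin{equation*}
|t-t'|\leq\nu^{\tau(j-1)},\quad\|G(t)-G(t')\|\geq\frac{1-2\nu}{1-\nu}\,\nu^j.
\end{equation*}
So $|t-t'|^{1/\tau}\leq C\|G(t)-G(t')\|$. Take $z_\alpha=G\circ h$. If the labels of $s,s'$ first differ at level $n$, then $\lambda^n\leq C\|z_\alpha(s)-z_\alpha(s')\|$. The lemma follows from \eqref{eq:label} at level $n-1$.
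\end{proof}

\subsection*{Proof of Theorem~\ref{thm:sharp}}
Let $Z_\alpha$ be the closure of $z_\alpha(W)$, translated so that $Z_1$ and $Z_{-1}$ are disjoint. By Lemma~\ref{lem:embed}, $\ell_\alpha$ and $x_\alpha$ define functions on $Z_\alpha$ that satisfy the same two inequalities. By compactness of $W$, each point of $Z_\alpha$ carries the values of some word. Since finite words are isolated, a point added by taking the closure carries the values of an infinite word. Lemma~\ref{lem:tree} therefore holds on these sets, with the unique maximizer $(z_{c_{n+1}}(\omega),c_{n+1})$.

Fix $\alpha$, and let $\rho(\gamma)$ be the distance from $\gamma$ to $Z_\alpha$. We use two standard objects on the complement of $Z_\alpha$~\cite[Ch.~VI]{stein}. The first is a smooth partition of unity $\{\varphi_j\}$ with bounded overlap and $|\partial^\beta\varphi_j|\leq C_\beta\rho^{-|\beta|}$, together with points $\zeta_j\in Z_\alpha$ such that $\|\gamma-\zeta_j\|\leq C\rho(\gamma)$ on the support of $\varphi_j$. The second is a smooth function $\tilde\rho$, comparable to $\rho$, with bounded gradient. We put $\tilde\rho=0$ on $Z_\alpha$ and extend the data by
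\begin{equation*}
\ell_\alpha=\sum_j\varphi_j\,\ell_\alpha(\zeta_j),\qquad x_\alpha=\sum_j\varphi_j\,x_\alpha(\zeta_j).
\end{equation*}
If $\zeta\in Z_\alpha$ is nearest to $\gamma$, the derivatives of order $i$ of $\ell_\alpha-\ell_\alpha(\zeta)$ at $\gamma$ are $O(\rho^{\kappa-i})$. As $\kappa>k$, it follows that $\ell_\alpha\in C^k$, with derivatives vanishing on $Z_\alpha$. In the same way, $p/2>1$ gives $x_\alpha\in C^1$, and also $\tilde\rho^{p/2}\in C^1$. For a large constant $\Lambda$,
\begin{equation}\label{eq:var}
\sum_j\varphi_j\|x_\alpha(\zeta_j)-x_\alpha\|^2<\Lambda^2\tilde\rho^{\,p}\quad\text{outside }Z_\alpha.
\end{equation}

Choose a smooth function $\phi\geq0$ that vanishes on $Z_1\cup Z_{-1}$ and tends to infinity with $\|\gamma\|$. Define
\begin{equation*}
L(\theta)=\ell_\alpha(\gamma)-\phi(\gamma)-C_0,\quad m(\theta)=\big(x_\alpha(\gamma),\Lambda\tilde\rho(\gamma)^{p/2}\big),
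\end{equation*}
where $C_0$ is such that $L<0$. Let $Y$ be a Bernoulli variable with success probability $e^{L(\theta)}$, let $X\sim\cl{N}(m(\theta),I)$ be independent of it, and let the observation be $Y=1$. The log-likelihood is $L$, which is $C^k$ and has compact upper level sets. Also $\KL(\theta,\theta')=\frac12\|m(\theta)-m(\theta')\|^2$ with $m\in C^1$. So Condition 2 and \eqref{eq:smooth} hold.

Start at $\theta^{(0)}=(z_1(\emptyset),1)$. Suppose inductively that $\theta^{(n-1)}=(z_{c_n}(c_1\cdots c_{n-1}),c_n)$. Its posterior mean is $(x_\circ,0)$, with $x_\circ$ as in Lemma~\ref{lem:tree}. For $\gamma\notin Z_\alpha$, the bias--variance identity and \eqref{eq:var} give
\begin{multline*}
L_w(\theta)-\KL(\theta^{(n-1)},\theta)+C_0\\
<\sum_j\varphi_j(\gamma)\Big[\ell_\alpha(\zeta_j)+c\alpha-\tfrac12\|x_\alpha(\zeta_j)-x_\circ\|^2\Big].
\end{multline*}
The right side is an average of values that the left side takes on $Z_\alpha$. Hence every solution of the M-step has $\gamma\in Z_\alpha$. By Lemma~\ref{lem:tree}, the only solution is $\theta^{(n)}=(z_{c_{n+1}}(c_1\cdots c_n),c_{n+1})$. It differs from $\theta^{(n-1)}$, so $L_w$ strictly increases. Thus $\alpha^{(r)}=c_{r+1}$ for all $r$, and $\gamma^{(r)}$ visits each of the disjoint compact sets $Z_1$ and $Z_{-1}$ infinitely often.\hfill$\square$

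\section{Proof of Theorem~\ref{thm:sbl}}\label{app:sbl}
The posterior of $u$ is $\cl{N}(\mu,J^{-1})$, where
\begin{equation}\label{eq:post}
J=I\otimes\Gamma^{-1}+\sigma^{-2}B^\T S_\alpha B,\quad J\mu=\sigma^{-2}B^\T S_\alpha y.
\end{equation}
The variances stay positive by \eqref{eq:gup}. We mark quantities at the next iterate by $+$, and write
\begin{equation*}
G=L_w(\theta^+)-L_w(\theta),\qquad v_i=\gamma_i\partial_{\gamma_i}L(\theta).
\end{equation*}
Let $\psi(s)=s-1-\log s$. Differentiating \eqref{eq:split} at $\theta'=\theta$ gives
\begin{equation}\label{eq:mult}
\gamma_i^+=\gamma_i(1+2v_i/K).
\end{equation}
We need two lower bounds on the gain $G$.

\begin{lemma}\label{lem:gain}
For any $(t,i)$, let $J_{ti}$ be the diagonal entry of $J$ that corresponds to $u_{ti}$. Then
\begin{equation*}
G\geq\frac K2\sum_j\psi\Big(\frac{\gamma_j^+}{\gamma_j}\Big)+\frac12\psi\Big(\frac{J_{ti}^+}{J_{ti}}\Big)+\frac{(\mu_{ti}^+-\mu_{ti})^2}{2\gamma_i^+}.
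\end{equation*}
\end{lemma}
\begin{proof}
The M-step objective is separable. Its $\gamma$ part increases by the first term, and its $\alpha$ part does not decrease. The remaining term in \eqref{eq:split} is
\begin{equation*}
\KL(\theta,\theta^+)=\tfrac12\sum_j\psi(\lambda_j)+\tfrac12(\mu^+-\mu)^\T J^+(\mu^+-\mu),
\end{equation*}
where the $\lambda_j$ are the eigenvalues of $J^{-1}J^+$. The ratio $J_{ti}^+/J_{ti}$ lies between the extreme eigenvalues, and $\psi$ is convex and nonnegative. This gives the second term. The third follows from $J^+\succeq I\otimes(\Gamma^+)^{-1}$.
\end{proof}

\begin{lemma}\label{lem:switch}
At a switch, $G\geq\rho_i^2/40$ for every $i$, where $\rho_i=a\gamma_i/(\sigma^2+\|B\|^2\gamma_i)$.
\end{lemma}
\begin{proof}
Let $t$ be the last index with $\alpha_t^+\neq\alpha_t$. Since $B$ is block lower triangular with diagonal blocks $A$,
\begin{equation*}
J_{ti}^+-J_{ti}=1/\gamma_i^+-1/\gamma_i\pm\|Ae_i\|^2/\sigma^2.
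\end{equation*}
Also, $1/\gamma_i\leq J_{ti}\leq1/\gamma_i+\|B\|^2/\sigma^2$. Dividing by $J_{ti}$ gives
\begin{equation*}
\rho_i\leq|J_{ti}^+/J_{ti}-1|+|\gamma_i/\gamma_i^+-1|.
\end{equation*}
One of the two terms is at least $\rho_i/2$, and $\rho_i\leq1$. If $|s-1|\geq\epsilon$ and $\epsilon\leq1/2$, both $\psi(s)$ and $\psi(1/s)$ are at least $\epsilon^2/5$. The claim now follows from Lemma~\ref{lem:gain}.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:sbl}}
Let $\bar\gamma=\max_i\gamma_i$. The eigenvalues of \eqref{eq:cov} lie between $\sigma^2$ and $\sigma^2+\|B\|^2\bar\gamma$, so
\begin{equation}\label{eq:upper}
L(\theta)\leq L_0+\frac{\|y\|^2}{2\sigma^2}\cdot\frac{\|B\|^2\bar\gamma}{\sigma^2+\|B\|^2\bar\gamma}.
\end{equation}
The gains $G_r$ are therefore summable. Lemma~\ref{lem:gain} gives $\gamma_i^+/\gamma_i\to1$, and \eqref{eq:mult} gives $v\to0$. This is the stationarity claim.

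Under the hypothesis of (b), monotonicity of $L_w$ and \eqref{eq:upper} give $\max_i\rho_i\geq\delta a/\|B\|^2$ at every iterate. The total gain is at most $\|y\|^2/(2\sigma^2)$. Part (b) follows from Lemma~\ref{lem:switch}.

To prove (a), suppose that there are infinitely many switches. By Lemma~\ref{lem:switch}, $\gamma\to0$ along the switches. Hence $\bb{E}_{q_\theta}\|u\|^2=K\sum_i\gamma_i^+\to0$ along them, and so $\xi_t\to0$ in \eqref{eq:aup}. Every late switch thus selects a maximizer of $w$. Consequently all late patterns maximize $w$, and $L(\theta^{(r)})$ eventually increases to $L_0$ with increments $G_r$.

No late pattern is zero. Indeed, if $\alpha=0$, the posterior equals the prior, and $\xi_t<0$ for all $t$. If $\alpha=0$ also maximizes $w$, it is the only solution of \eqref{eq:aup} from then on. So $w$ has at least two nonzero maximizers, which proves the second claim of (a).

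For the first claim, assume that
\begin{equation}\label{eq:generic}
y_t^\T Ae_i\neq0\quad\text{and}\quad\partial_{\gamma_i}L(0,\alpha)\neq0
\end{equation}
for all $t$, all $i$, and all $\alpha\neq0$. With $b_{ti}$ the columns of $B$,
\begin{equation*}
2\,\partial_{\gamma_i}L(0,\alpha)=\sum_t\Big[\frac{(b_{ti}^\T S_\alpha y)^2}{\sigma^4}-\frac{\|S_\alpha b_{ti}\|^2}{\sigma^2}\Big].
\end{equation*}
Since $a>0$, each expression in \eqref{eq:generic} is a nonzero polynomial in $y$. So \eqref{eq:generic} excludes only a null set.

By \eqref{eq:generic}, $\|v\|$ and $\|\gamma\|$ are comparable on some ball $\|\gamma\|\leq\epsilon_0$, for all $\alpha\neq0$. Since $v\to0$, a late iterate in this ball has $\|\gamma\|\leq\epsilon_0/2$, and by \eqref{eq:mult} its successor is in the ball too. Late switches occur in the ball. Hence the whole sequence $\gamma^{(r)}$ tends to zero. Lemma~\ref{lem:gain} and \eqref{eq:mult} give $\|v\|^2\leq CG$ for large $r$, so
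\begin{equation}\label{eq:sumsq}
\sum_r\|\gamma^{(r)}\|^2<\infty.
\end{equation}

For large $r$, the gap $\Delta_r=L_0-L(\theta^{(r)})$ is positive, because later switches have positive gain. We use a potential of Karmarkar type~\cite{karmarkar}, as in the analysis of affine scaling~\cite{tsuchiya}:
\begin{equation*}
\Phi_r=N\log\Delta_r-\sum_i\log\gamma_i^{(r)}.
\end{equation*}
From $\Delta_{r+1}=\Delta_r-G_r$ and \eqref{eq:mult},
\begin{equation}\label{eq:pot}
\Phi_{r+1}-\Phi_r\leq-\frac{NG_r}{\Delta_r}+\frac{2\sqrt N}{K}\|v\|+O(\|\gamma\|^2).
\end{equation}
Since $L$ is smooth near $\gamma=0$, Taylor's formula gives
\begin{equation}\label{eq:gap}
\Delta_r=-\sum_iv_i+O(\|\gamma\|^2)\leq\sqrt N\|v\|+O(\|\gamma\|^2).
\end{equation}

If iteration $r$ is not a switch, Taylor's formula and \eqref{eq:mult} give $G_r=2\|v\|^2/K+O(\|\gamma\|^4)$. By \eqref{eq:gap}, the first two terms on the right of \eqref{eq:pot} then sum to at most $C\|\gamma\|^2$. So $\Phi_{r+1}-\Phi_r\leq C\|\gamma^{(r)}\|^2$.

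If iteration $r$ is a switch, let $t$ be the last index at which the pattern changes. By \eqref{eq:post}, $\|\mu\|=O(\|\gamma\|)$, and so $\mu_{ti}=\gamma_i(\sigma^{-2}b_{ti}^\T S_\alpha y+o(1))$. The same holds at $\theta^+$, and $\gamma_i^+/\gamma_i\to1$. Hence
\begin{equation*}
\mu_{ti}^+-\mu_{ti}=\gamma_i\big(\pm\sigma^{-2}y_t^\T Ae_i+o(1)\big).
\end{equation*}
Lemma~\ref{lem:gain} and \eqref{eq:generic} yield $G_r\geq c_0\|\gamma^{(r)}\|$ at every late switch, for some $c_0>0$. As $\Delta_r\leq C\|\gamma^{(r)}\|$, inequality \eqref{eq:pot} shows that each late switch lowers $\Phi$ by at least a fixed positive amount.

Together with \eqref{eq:sumsq}, the two cases imply $\Phi_r\to-\infty$. However, every late switch has $\Delta_r\geq G_r\geq c_0\|\gamma^{(r)}\|$, and thus $\Phi_r\geq N\log c_0$. This contradiction proves (a).\hfill$\square$

\end{document}
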